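# The Complexity of Teams That Do Not Revise Their Risk Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite games with incomplete information in which all players share one prior, one loss function with values in $[0,1]$, and one law-invariant coherent risk measure $\rho$. If $\rho$ is neither the expectation nor the essential supremum, computing a risk-averse Bayesian Nash equilibrium to some constant accuracy, depending on $\rho$, is PPAD-hard. Two players with two actions suffice. For the two excluded measures, every constant accuracy is attainable in polynomial time when the prior is written in unary.

For average value-at-risk at a rational level $\alpha\in(0,1)$ and additively separable losses, accuracy $\alpha$ is easy and accuracy $\alpha/250$ is PPAD-hard. In the same games, an exact risk-revised equilibrium that is also ex ante optimal can be computed in polynomial time. Finally, after adding a passive player and one type per player, every finite game with arbitrary beliefs is reproduced exactly by a team with independent types that uses average value-at-risk.

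**Keywords:** Risk-revising players · Team decisions · Bayesian Nash equilibrium · Time-consistency · PPAD

## 1 Introduction

A team is a game with incomplete information [2] whose players have the same loss function [3]. For risk-neutral players with a common prior, the expected loss is a potential [4]. Whenever a type improves its conditional expected loss, it also improves that of the team, so simple adjustment processes reach an approximate equilibrium.

Liu [1] replaces the expectation by coherent risk measures [5] and distinguishes three equilibria. In a risk-averse Nash equilibrium (RANE), players evaluate risk before learning their types. In a risk-averse Bayesian Nash equilibrium (RABNE), each type applies the original risk measure to its conditional distribution. In a risk-revised Bayesian Nash equilibrium (RRBNE), each type first revises the risk measure by the method of Pflug and Pichler [6]. Liu proves existence by fixed-point arguments and shows by example that a RANE need not be a RABNE. Related existence results appear in [7, 8, 9]. For a single decision-maker, time-consistency singles out the expectation and the essential supremum among law-invariant coherent risk measures [10, 11]. Limits of risk-level revision in dynamic programming are studied in [12, 13].

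When players have different losses, computing a Bayesian Nash equilibrium to constant accuracy is PPAD-hard for two players [14]. With identical interests and expected utility, equilibrium computation lies in PPAD ∩ PLS; see [16]. Finding a team's *global optimum* is NP-hard [17]. So is deciding equilibrium existence for certain non-expected-utility players who regard mixing itself as risky [18]. These results do not address whether a team can find the interim equilibrium whose existence [1] guarantees. To our knowledge, no lower bound for this problem was known.

In this work we show that the existence theorem for RABNE cannot be made efficient, even for teams, unless PPAD is solvable in polynomial time. The lower bound holds for every law-invariant coherent risk measure except the two time-consistent ones (Theorem 1). For those two, and priors written in unary, we give approximation schemes (Proposition 1).

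We then isolate the role of revision under average value-at-risk (AV@R). The lower bound survives when the loss is a sum of terms, each controlled by one player, and its accuracy is optimal up to an absolute constant (Theorem 2). The ex ante optimum of such a team is the solution of a linear program. If the players revise, an exact interim equilibrium attaining that optimum can be found in polynomial time (Theorem 3).

We also return to the "commonization" of [1, Theorem 5], where risk-aversion absorbs disagreement about beliefs. On an enlarged type space, a single AV@R measure absorbs disagreement about both beliefs and losses (Theorem 4).

Section 2 sets up the model, and Section 3 contains the lower bounds and algorithms. Section 4 treats commonization, Section 5 gives an example, and Section 6 concludes.

## 2 Game model

### 2.1 Risk-averse teams

Each player $i$ has a finite type set $T_i$ and a finite action set $A_i$. Put $T=\prod_iT_i$ and $A=\prod_iA_i$. The common prior $P$ on $T$ has full support. A strategy is a map $\beta_i:T_i\to\Delta(A_i)$. As in [1], risk is applied to the average loss
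$$L_\beta(t)=\sum_{a\in A}l(t,a)\prod_i\beta_i(a_i\mid t_i).$$

Throughout, $\rho$ is a law-invariant coherent risk measure on the bounded random variables of an atomless probability space. Thus $\rho(X)$ depends only on the law of $X$, and $\rho$ is monotone and convex, with $\rho(cX+d)=c\rho(X)+d$ for $c>0$. We write $\rho(X\mid t_i)$ for its value on the conditional law of $X$ given $t_i$.

**Definition 1.** A *team* is a game in which all players have the same loss $l:T\times A\to[0,1]$ and the same risk measure $\rho$. It is *separable* if $l(t,a)=\sum_i l_i(t,a_i)$.

Our main example is
$$\mathrm{AV@R}_\alpha(X)=\max\{\mathbb E[ZX]:\ 0\le Z\le (1-\alpha)^{-1},\ \mathbb EZ=1\},\qquad 0\le\alpha<1,$$
the mean of the worst fraction $1-\alpha$ of outcomes. We put $\mathrm{AV@R}_1=\operatorname{ess\,sup}$. On a finite space, a feasible density $Z$ is optimal if and only if, for some $\eta$,
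$$X\ge\eta\ \text{ on }\{Z>0\},\qquad X\le\eta\ \text{ on }\{Z<(1-\alpha)^{-1}\}.\tag{1}$$

### 2.2 Equilibria with and without revision

**Ex ante equilibria.** A profile $\beta$ is an $\varepsilon$-RANE if no player can lower $\rho(L_\beta)$ by more than $\varepsilon$. In a team, one is reached after at most $1/\varepsilon$ best replies that each gain more than $\varepsilon$. Each best reply is a convex program.

**Interim equilibria.** We define the unrevised notion for every $\rho$ and the revised notion for AV@R.

**Definition 2.** A profile $\beta$ is an $\varepsilon$-*RABNE* if no type $t_i$ can lower $\rho(L_\beta\mid t_i)$ by more than $\varepsilon$ by changing its mixed action. It is a *weak* $\varepsilon$-RABNE if this holds for changes to pure actions.

Definition 7 of [1] is the weak notion with $\varepsilon=0$. Our lower bounds hold for the weak notion, and our algorithms protect against mixed deviations. The theorems therefore hold under either convention.

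**Definition 3.** Let $\rho=\mathrm{AV@R}_\alpha$ with $0<\alpha<1$. A profile $\beta$ is a *self-consistent RRBNE* if there is an optimal density $Z$ for $L_\beta$ such that each type's mixed action minimizes
$$\mathrm{AV@R}_{1-(1-\alpha)Z(t_i)}(\,\cdot\mid t_i),\qquad Z(t_i):=\mathbb E[Z\mid t_i].$$
The density $Z$ and the other strategies are held fixed in this minimization.

This is the revision used in Theorems 3 and 4 and Section 5 of [1].

**Computational conventions.** Games are given by explicit rational tables. Let $D$ be the common denominator of the prior. An *approximation scheme* computes an $\varepsilon$-RABNE, for each fixed $\varepsilon>0$, in time polynomial in the size of the tables and in $D$. In all our lower bounds $D$ is polynomially bounded.

## 3 Equilibrium analysis

### 3.1 From circuits to teams

An instance of Pure-Circuit [15] consists of a set $V$ of nodes and a set of gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to two rules.

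- **NOR**, with inputs $u,v$ and output $w$: if both inputs are $0$, then $w=1$. If some input is $1$, then $w=0$.
- **PURIFY**, with input $u$ and outputs $v,w$: at least one output is in $\{0,1\}$. If $u\in\{0,1\}$, then $v=w=u$.

**Lemma 1** (Deligkas, Fearnley, Hollender and Melissourgos [15]). *Finding a solution of Pure-Circuit is PPAD-complete.*

We may assume that each node is an input of at most one gate. To arrange this, attach a binary tree of PURIFY gates to any node that is read several times, and let each reader use its own leaf. A value in $\{0,1\}$ propagates to all leaves, so solutions of the new instance restrict to solutions of the old one.

For each node $v$, create a *gate unit* $v$, a *copy unit* $v'$ and an arc $v\to v'$. Add an arc $u'\to v$ whenever $u$ is an input of the gate with output $v$. Each gate creates two such arcs, which we give the indices $1$ and $2$. The underlying graph is simple and bipartite.

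Each unit $x$ will hold a number $s_x\in[-1,1]$. Given $\theta\in(0,1)$, call $x$ *high* if $s_x\ge1-\theta$ and *low* if $s_x\le-1+\theta$.

**Lemma 2.** *Suppose that the following conditions hold.*

- **(C1)** *If $v$ is high or low, then $v'$ is in the same state.*
- **(C2)** *At a NOR gate, $w$ is high if $u'$ and $v'$ are both low, and $w$ is low if one of them is high.*
- **(C3)** *At a PURIFY gate, $v$ is low if $u'$ is low, and high if $s_{u'}\ge0$. Also, $w$ is low if $s_{u'}\le0$, and high if $u'$ is high.*

*Then assigning $1$ to high gate units, $0$ to low ones and $\bot$ to the rest solves the instance.*

*Proof.* The NOR rule follows from (C1) and (C2), and the copying rule of PURIFY from (C1) and (C3). Since $s_{u'}\ge0$ or $s_{u'}\le0$, at a PURIFY gate $v$ is high or $w$ is low. ∎

We describe our teams locally. A *network* is a simple bipartite graph of units. Each unit $x$ has actions $\pm1$, and $s_x$ is the mean of its mixed action. It also has finitely many *slots*, with positive rational probabilities summing to one.

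An edge $xy$ occupies one slot of $x$ and one slot of $y$. These two slots have the same probability and carry the same loss, which is affine in each of $s_x$ and $s_y$. The remaining slots of $x$ are *private* and carry losses affine in $s_x$. Let $R_x(s)$ be the value of $\rho$ on the distribution of the slot losses of $x$.

**Lemma 3.** *Given a network with rational losses in $[0,1]$ and a rational $\mu\in(0,1)$, one can construct in polynomial time a two-player team whose types include the units, with the following property. In every weak $\varepsilon$-RABNE, no unit $x$ can lower $R_x$ by more than $\varepsilon+\mu$ by switching to a pure action.*

*If $\mu$ is fixed and the slot probabilities come from a fixed finite set, then $D$ is polynomially bounded.*

*Proof.* Give the two sides of the graph to the two players. Turn each private slot into an edge leading to a new type of the other player. Let $N$ be the resulting number of types.

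Give each edge its slot probability as weight, together with its slot loss. Give every other type profile weight $\mu/N$ and loss $0$. Let $P$ be proportional to the weights. Under the last hypothesis of the lemma, $D=O(N^2)$.

Conditional on a unit $x$, the loss is distributed as $X\mathbf 1_B$. Here $X$ has the slot distribution, and $B$ is an independent event of rational probability $\pi\ge1-\mu$. By shifting $B$ cyclically on a finite uniform space, we can write $\pi X$ as an average of variables distributed as $X\mathbf 1_B$. Hence
$$\pi\rho(X)\le\rho(X\mathbf 1_B)\le\rho(X).$$
The interim risk of $x$ thus lies in $[R_x-\mu,R_x]$ at every profile, which proves the claim. ∎

### 3.2 Interim play without revision

The two ends of an edge share its loss, so a unit that influences another is influenced in return. Hardness proofs for local search direct a signal by decreasing the edge weights along its path [19]. The circuits here have cycles, so the lost weight must be restored. The next lemma makes this possible.

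For $y\in\mathbb R^n$, let $\rho_n(y)$ be the risk of the uniform distribution on the entries of $y$.

**Lemma 4.** *Suppose that $\rho\notin\{\mathbb E,\operatorname{ess\,sup}\}$. For some $n\ge3$, the function $\rho_n$ is differentiable at a point $\xi$ with $\xi_1>\dots>\xi_n$, and its gradient $q$ there has the following properties. It is a probability vector with $q_1\ge\dots\ge q_n$, and for some $k\in\{1,2\}$,*
$$q_{k+1}>0,\qquad q_1q_{k+1}>q_nq_k.\tag{2}$$

*Proof.* Let $Q$ be the quantile function of a bounded variable $X$. It lies between the step functions with values $Q((j-1)/n)$ and $Q(j/n)$, $1\le j\le n$, whose means tend to $\mathbb EX$. If every $\rho_n$ were the mean, monotonicity would give $\rho=\mathbb E$. If every $\rho_n$ were the maximum, then $\rho(X)\ge Q(1-1/n)$ for all $n$, and so $\rho=\operatorname{ess\,sup}$. By passing to a common multiple, we find $n\ge3$ for which $\rho_n$ is neither.

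Symmetry and convexity imply that $\rho_n$ is at least the mean. It therefore exceeds the mean on a nonempty open set. A convex function is differentiable almost everywhere, so this set contains a point of differentiability $\xi$ with distinct coordinates. We order them decreasingly.

By coherence, $q=\nabla\rho_n(\xi)$ is a probability vector, and $\rho_n(y)\ge q\cdot y$ for all $y$, with equality at $\xi$. Applying this to transpositions of $\xi$ shows that $q$ is nonincreasing. Since $q\cdot\xi$ exceeds the mean of $\xi$, we have $q_1>q_n$. If $q_2=0$, then $\rho_n(y)\ge y_1$ for all $y$, and symmetry makes $\rho_n$ the maximum. Hence $q_2>0$.

If $q_2>q_n$, take $k=1$. Otherwise $q_1>q_2=q_3=q_n>0$, and $k=2$ works. ∎

**Theorem 1** (Hardness of RABNE). *For every law-invariant coherent risk measure $\rho\notin\{\mathbb E,\operatorname{ess\,sup}\}$, there is $\varepsilon>0$ such that computing a weak $\varepsilon$-RABNE of a team with two players and two actions each is PPAD-hard.*

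*Proof.* All constants below depend only on $\rho$.

*Step 1: constants.* Take $n,\xi,q,k$ from Lemma 4. Choose $r'$ slightly below $q_{k+1}/q_k$, then $r$ slightly above $1/r'$, and then a small $\theta\in(0,1/4]$. By (2), this can be done so that
$$rr'>1,\qquad(1-\theta)q_1>rq_n,\qquad(1-\theta)q_{k+1}>r'q_k.\tag{3}$$
Put $c_0=1/8$, $c_{2j+1}=rc_{2j}$ and $c_{2j+2}=r'c_{2j+1}$. Fix $K\ge1$ with $q_1c_{2K}\ge4$.

*Step 2: the network.* Subdivide every arc $v\to v'$ by $2K$ *relay* units, alternately called descending and ascending, starting with a descending one. The graph remains bipartite. Every unit has $n$ equally likely slots, used as follows.

| Unit | Incoming arcs | Outgoing arcs |
|---|---|---|
| gate | index $j$ in slot $j$ | slot $3$ |
| descending relay | slot $1$ | slot $n$ |
| ascending relay | slot $k+1$ | slot $k$ |
| copy | slot $1$ | index $j$ in slot $j+1$ |

Each unit $x$ has a *background* $B_x\in\mathbb R^n$, which is an increasing affine image of $\xi$. Gate units use $\xi$ itself. Copy units use the image $\tilde\xi$ with $\tilde\xi_2=\xi_1$ and $\tilde\xi_3=\xi_2$.

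Number the edges of the path from $v$ to $v'$ by $0,\dots,2K$, and assign them the levels
$$\xi_3,\ \ \xi_3-1,\ \ \xi_3,\ \ \xi_3-1,\ \dots,\ \xi_3-1,\ \ \tilde\xi_1 .$$
A relay uses the affine image of $\xi$ that puts its two occupied slots at these levels. This image is increasing, because the order of the two levels agrees with the order of the corresponding coordinates of $\xi$. The backgrounds at the two ends of every edge now agree on that edge.

A private slot carries its background value. For a small $\delta>0$, the $j$-th edge $xy$ of a path carries its level minus $\delta c_js_xs_y$. An arc $u'\to v$ of index $j$ carries
$$\xi_j-\delta\,s_v\,f(s_{u'})/q_j .$$
Here $f(s)=-s-\tfrac12$ at a NOR gate. At a PURIFY gate, $f(s)=s+\tfrac12$ for the first output and $f(s)=s-\tfrac12$ for the second.

*Step 3: incentives.* By coherence, $\rho_n$ has gradient $q$ at every increasing affine image of $\xi$. There are finitely many backgrounds, and the perturbations are uniformly $O(\delta)$. Hence, uniformly over instances, units and profiles,
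$$R_x(s)=\rho_n(B_x)+\delta\,(G_x-s_xF_x)+o(\delta),\tag{4}$$
where $F_x$ and $G_x$ do not depend on $s_x$.

Write $s^-$ and $s^+$ for the values of the predecessor and successor on a path, and $c$ for the coefficient of the incoming path edge. Then
$$F_x=\begin{cases}
c\,(q_1s^-+rq_ns^+)&\text{for a descending relay},\\
c\,(q_{k+1}s^-+r'q_ks^+)&\text{for an ascending relay},\\
q_1c_{2K}s^-+e_x&\text{for a copy unit},\\
\sum_{u'\to x}f(s_{u'})+q_3s^+/8&\text{for a gate unit},
\end{cases}$$
where $|e_x|\le q_2/q_1+q_3/q_2\le2$.

Say that a relay or copy unit has *target* $+1$ if its predecessor is high, and target $-1$ if its predecessor is low. A gate unit has target $+1$ or $-1$ when (C2) or (C3) requires it to be high or low, respectively. There is a constant $\gamma>0$ such that $\sigma F_x\ge\gamma$ whenever $x$ has target $\sigma$:

- For relays, this follows from (3).
- For copy units, $\sigma F_x\ge4\cdot\frac34-2=1$.
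- At a NOR gate, $\sum f\ge\frac12$ if both inputs are low, and $\sum f\le-\frac34$ if one is high. At a PURIFY gate, $\sigma f\ge\frac14$ in all four cases of (C3). So $\sigma F_x\ge\frac18$ for gate units.

Call a unit *wrong* if it has a target $\sigma$ and $\sigma s_x<1-\theta$. Fix $\delta$ small enough that, by (4), every wrong unit gains more than $\delta\gamma\theta/2$ by switching to $\sigma$.

*Step 4: normalization.* Map all losses into $[0,1]$ by one increasing affine map. Every wrong unit then gains more than $4\varepsilon$, for some rational constant $\varepsilon>0$. The loss tables contain only finitely many distinct numbers, independent of the instance. Replace each by a rational in $[0,1]$ within distance $\varepsilon$. Since $\rho$ is $1$-Lipschitz in the supremum norm, wrong units still gain more than $2\varepsilon$.

Apply Lemma 3 with $\mu=\varepsilon$. In a weak $\varepsilon$-RABNE no unit is wrong. This gives (C2) and (C3) directly, and (C1) by induction along each path. Lemmas 1 and 2 complete the proof. ∎

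The reduction never evaluates $\rho$. It only uses finitely many fixed rational numbers. We next show that both exclusions in the theorem are needed.

**Proposition 1.** *Teams with $\rho=\mathbb E$ or $\rho=\operatorname{ess\,sup}$ admit an approximation scheme.*

*Proof.* For $\mathbb E$, start from a pure profile. While some type can gain more than $\varepsilon$, move it to a pure best reply. Each move lowers $\mathbb EL_\beta$ by more than $\varepsilon/D$, so there are at most $D/\varepsilon$ moves.

For $\operatorname{ess\,sup}$, a best reply is found by linear programming. While some type can gain more than $\varepsilon$, move it to a best reply. Round that reply to a fixed grid with polynomial denominator, changing no loss by more than $\varepsilon/2$. Consider the positive integer
$$\Phi(\beta)=\sum_{t\in T}(|T|+1)^{\lceil2L_\beta(t)/\varepsilon\rceil}.$$
Only the terms containing the moving type change, and their largest exponent falls by at least one. Thus $\Phi$ decreases, and there are at most $(|T|+1)^{\lceil2/\varepsilon\rceil+1}$ moves. ∎

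**Corollary 1.** *Unless PPAD is solvable in polynomial time, RABNE of teams admit an approximation scheme if and only if $\rho\in\{\mathbb E,\operatorname{ess\,sup}\}$.*

### 3.3 Separating revised from unrevised play

The preceding construction uses losses in which the two actions interact. For AV@R this is unnecessary. A type can be influenced by a loss that it does not control, because that loss determines which of its other losses lie in the tail.

**Theorem 2** (Separable teams without revision). *Fix a rational $\alpha\in(0,1)$ and let $\rho=\mathrm{AV@R}_\alpha$.*

1. *Computing a weak $(\alpha/250)$-RABNE of a separable team with two players and two actions each is PPAD-hard. This holds even if, at each type profile, the loss depends on at most one player's action.*
2. *With the further restriction that each player has $M$ types, drawn independently and uniformly, computing a weak $1/(80M)$-RABNE is PPAD-hard.*
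3. *An $\alpha$-RABNE of any separable team can be computed in polynomial time.*

*Proof.* (1) Use the graph of Section 3.1 without relays, and take $\theta=1/2$. Give each unit $x$ an affine function $h=h(s_x)$:

| Unit | $h(s)$ | Range of $h$ |
|---|---|---|
| copy | $s/2$ | $[-\frac12,\frac12]$ |
| output of NOR | $-s/2$ | $[-\frac12,\frac12]$ |
| first output of PURIFY | $(s-1)/4$ | $[-\frac12,0]$ |
| second output of PURIFY | $(s+1)/4$ | $[0,\frac12]$ |

We first specify losses in $[-1,4]$. An arc $u'\to v$ carries $s_{u'}$, and an arc $v\to v'$ carries $2+s_v$. Every unit has five *main* slots, each of probability $m=\alpha(1-\alpha)/3$.

The main slots of a gate unit $v$ carry
$$z_1,\qquad z_2,\qquad h,\qquad 2+s_v,\qquad \tfrac52-s_v-\tfrac h2 .$$
Here $z_1,z_2$ are the losses on its incoming arcs, and a missing arc is replaced by a private slot with loss $-1$. The fourth slot is its outgoing arc. The first three losses are at most $1$ and the last two are at least $1$. With $z=\max(z_1,z_2)$, the three largest losses therefore sum to $\frac92+\max(z,h)-\frac h2$.

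The main slots of a copy unit $v'$ carry
$$s_{v'},\qquad s_{v'},\qquad 2+s_v,\qquad 2+h,\qquad \tfrac72-\tfrac h2 .$$
The first two are its outgoing arcs, or private slots if those arcs are missing. The third is its incoming arc. With $z=s_v$, the two largest losses sum to $\frac{11}2+\max(z,h)-\frac h2$.

Put $j=3$ for gate units and $j=2$ for copy units. Add a private slot with loss $4$ and probability $1-\alpha-jm$. Add another with loss $-1$ and probability $\alpha-(5-j)m$. Both probabilities are positive. The worst fraction $1-\alpha$ of outcomes consists of the slot with loss $4$ and the $j$ largest main slots. After mapping $[-1,4]$ affinely onto $[0,1]$, we obtain
$$R_x(s)=\text{const}+\frac{\alpha}{15}\Big(\max\{z,h(s_x)\}-\frac{h(s_x)}2\Big),\tag{5}$$
where $z$ does not depend on $s_x$.

If $z\le\min h$, the bracket equals $h/2$, so the unit prefers the pure action that minimizes $h$. If $z\ge\max h$, the bracket equals $z-h/2$, so it prefers the pure action that maximizes $h$. By the table, these are exactly the requirements (C1)–(C3).

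In both cases the bracket is affine in $s_x$, with slope at least $1/8$ in absolute value. A unit that violates its requirement is more than $1/2$ away from its preferred action. By switching, it gains more than
$$\frac\alpha{15}\cdot\frac18\cdot\frac12=\frac\alpha{240}=\frac\alpha{250}+\frac\alpha{6000}.$$
Apply Lemma 3 with $\mu=\alpha/6000$, and then Lemmas 1 and 2. Each loss in the construction depends on at most one action.

(2) Choose $M=O(|V|)$ such that $\alpha M$ is an integer, $\alpha M\ge|V|+4$ and $(1-\alpha)M\ge3$. Give each player its $|V|$ units and $M-|V|$ further types. Arcs carry the same losses as before. Non-adjacent pairs of units, and pairs of further types, carry $-1$.

For each unit, use its pairings with the opponent's further types as follows. At most four carry its private main slots, another $(1-\alpha)M-j$ carry $4$, and the rest carry $-1$. The choice of $M$ leaves room for this. After rescaling, (5) holds with $\alpha/15$ replaced by $1/(5(1-\alpha)M)$. A violating unit then gains more than $1/(80M)$.

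(3) Let each type choose an action minimizing $\mathbb E[l_i(t,a_i)\mid t_i]$. By separability, this minimizes its conditional expected loss whatever the others do. For $0\le X\le1$ we have $(1-\alpha)\mathrm{AV@R}_\alpha(X)\le\mathbb EX$, and hence
$$\mathbb EX\le\mathrm{AV@R}_\alpha(X)\le\mathbb EX+\alpha .$$
No deviation can therefore gain more than $\alpha$. ∎

The same teams become tractable when their members revise.

**Theorem 3** (Separable teams with revision). *Given a separable team with $\rho=\mathrm{AV@R}_\alpha$ and rational $\alpha\in(0,1)$, one can compute in polynomial time an exact self-consistent RRBNE that minimizes $\rho(L_\beta)$ over all profiles. In particular, it is a RANE.*

*Proof.* By separability, $L_\beta$ is affine in the whole profile $\beta$. The linear program of Rockafellar and Uryasev [20] and its dual therefore give a saddle point $(\beta^0,Z)$ of $\mathbb E[ZL_\beta]$. Thus $\beta^0$ minimizes $\mathbb E[ZL_\beta]$, and (1) holds for $L_{\beta^0}$ and some $\eta$.

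Call a type *null* if $Z(t_i)=0$. Let $C$ be the set of type profiles that contain a null type. On $C$ we have $Z=0$ and $L_{\beta^0}\le\eta$. Keep the mixed actions of the non-null types. Choose those of the null types to minimize, lexicographically, the decreasing rearrangement of $(L_\beta(t))_{t\in C}$. Call the resulting profile $\beta$.

This step takes polynomial time by a standard device [21]. It amounts to minimizing $S_1,S_2,\dots,S_{|C|}$ in turn, where the sum of the $j$ largest entries is
$$S_j=\min\Big\{jr_j+\sum_{t\in C}y_{jt}:\ y_{jt}\ge L_\beta(t)-r_j,\ y_{jt}\ge0\Big\}.$$
The successive optimal sets are faces of one polyhedron in the variables $(\beta,r,y)$. All optimal values therefore have polynomial bit length.

Losses outside $C$ are unchanged, and losses on $C$ remain at most $\eta$. So (1) holds for $L_\beta$, and $\mathbb E[ZL_\beta]=\mathbb E[ZL_{\beta^0}]$. Hence $(\beta,Z)$ is again a saddle point, and $\beta$ minimizes the ex ante risk.

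A null type revises to $\mathrm{AV@R}_1$, its largest conditional loss. A deviation that lowered this number would lower the sorted vector on $C$ lexicographically. Null types therefore play best replies.

Now let $t_i$ be non-null, and put $\alpha'=1-(1-\alpha)Z(t_i)$. The conditional density $Z/Z(t_i)$ is feasible for $\mathrm{AV@R}_{\alpha'}$, and by (1) it is optimal for $L_\beta$. Let $\beta'$ be a deviation by $t_i$. It changes only the losses at profiles containing $t_i$, and $\beta$ minimizes $\mathbb E[ZL_\beta]$. Consequently
$$\mathrm{AV@R}_{\alpha'}(L_{\beta'}\mid t_i)\ \ge\ \frac{\mathbb E[ZL_{\beta'}\mid t_i]}{Z(t_i)}\ \ge\ \frac{\mathbb E[ZL_\beta\mid t_i]}{Z(t_i)}\ =\ \mathrm{AV@R}_{\alpha'}(L_\beta\mid t_i).$$
So non-null types also play best replies. ∎

The proof uses neither the complementarity condition nor the positivity of the dual variables assumed in [1, Theorem 4]. The saddle point, whose absence causes the failures in [12], exists here because risk is applied after averaging over mixed actions.

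## 4 Effects of risk-aversion

Theorem 5 of [1] represents an equilibrium under inconsistent beliefs by means of a common prior. It keeps the types and losses, but tailors a risk measure to each type and to the equilibrium. If types and losses may change, one fixed AV@R measure reproduces all incentives at once, and the players can even share their loss.

**Theorem 4** (Commonization of beliefs and losses). *Let $\alpha\in(0,1)$. Consider a finite game with $I\ge2$ players, losses $l^i:T\times A\to[0,1]$ and arbitrary beliefs $b_i(\cdot\mid t_i)$. Add one type to each player, and add a player $0$ with one action and finitely many types. There is a team on these sets, with independent types and $\rho=\mathrm{AV@R}_\alpha$, such that*
$$\mathrm{AV@R}_\alpha(L_\beta\mid t_i)=d_i+c\sum_{t_{-i}\in T_{-i}}b_i(t_{-i}\mid t_i)\,L^i_\beta(t)\tag{6}$$
*for every original type $t_i$ and every $\beta$. Here $L^i_\beta$ is the average of $l^i$, and $c>0$ and $d_i$ are constants. A profile is a RABNE of the team if and only if its restriction to the original types is a Bayesian Nash equilibrium of the original game.*

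*Proof.* Give each original type probability $p$, and give each added type the remaining probability. Put
$$\pi_i=\prod_{j\ne i}p|T_j|,\qquad\omega_i=\prod_{j\ne i}(1-p|T_j|),\qquad r_i=1-\alpha-\pi_i\frac{I-i+1}{I},$$
where the products range over the original players. For small $p$ we have $0<r_i<\omega_i$ for all $i$.

The type of player $0$ consists of a uniform index $k\in\{1,\dots,I\}$ and bits $\chi_1,\dots,\chi_I$, all independent, with $P(\chi_i=1)=r_i/\omega_i$. Define $h_k(t,a)=b_k(t_{-k}\mid t_k)\,l^k(t,a)\in[0,1]$ and $h_{I+1}=0$. The common loss is:

- $2k+h_k-h_{k+1}$, if all of the players $1,\dots,I$ have original types;
- $2I+1$, if exactly one of them, say $i$, has an original type and $\chi_i=1$;
- $0$ otherwise.

Condition on an original type $t_i$. Consider the event that either the second case occurs, or the first case occurs with $k\ge i$. Its probability is $r_i+\pi_i(I-i+1)/I=1-\alpha$. The loss is at least $2i-1$ on this event and at most $2i-1$ off it. Thus AV@R is the mean loss on this event.

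Since $\sum_{k\ge i}(h_k-h_{k+1})=h_i$, we obtain (6) with $c=p^{I-1}/(I(1-\alpha))$. Dividing the loss by $2I+1$ puts it in $[0,1]$ and preserves the form of (6). Neither player $0$ nor the added types can affect the loss, so the claim about equilibria follows. ∎

The theorem fails at $\alpha=0$ and at $\alpha=1$. A strict improvement by a type lowers $\mathbb EL_\beta$ in the first case, and lowers the sorted loss vector lexicographically in the second. No such team can reproduce the improvement cycle of matching pennies.

## 5 Numerical example

Each of two players has three independent, equally likely types, and both use $\mathrm{AV@R}_{1/3}$. Only the types $x$ and $y$ affect the loss. Let $a$ and $b$ be their probabilities of taking the second action. The common average loss, left unnormalized, is separable:

| | $y$ | $y_1$ | $y_2$ |
|---|---|---|---|
| $x$ | $2a+2b$ | $4a$ | $7-3a$ |
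| $x_1$ | $2$ | $0$ | $0$ |
| $x_2$ | $5-b$ | $0$ | $0$ |

Without revision, each type averages its two largest losses. This gives
$$\rho(L\mid x)=\frac{7+b+|a-b|}2,\qquad\rho(L\mid y)=\frac{6+a+|a+b-1|}2 .$$
The best replies are $a=b$ and $b=1-a$. Pure best replies therefore cycle as in matching pennies, although the players have the same loss. The only RABNE play is $a=b=\frac12$.

The ex ante risk averages the six largest of the nine entries and equals $(14+3a+b)/6$. It is $8/3$ at the RABNE, and its minimum is $7/3$, attained at $a=b=0$.

At this minimum, an optimal density equals $3/2$ on the first row, the first column and one further cell. Then $Z(x)=Z(y)=3/2$, so both types revise to the expectation. Their revised risks are $(7+3a+2b)/3$ and $(7+2a+b)/3$. The first action is dominant for each, and $a=b=0$ is a self-consistent RRBNE.

## 6 Concluding remarks

Agreement on the prior, the loss and a law-invariant coherent risk measure does not make interim equilibria easy to find. Approximating them is PPAD-hard unless that measure is one of the two time-consistent ones. For separable AV@R teams, revision removes the obstacle, which gives a computational reason to adopt the revised equilibrium of [1].

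Two questions remain open. We determine the order of the best attainable accuracy only for separable AV@R teams, and the constant in Theorem 1 is not explicit. It is natural to ask whether that accuracy is governed by the distance from $\rho$ to $\{\mathbb E,\operatorname{ess\,sup}\}$. We also do not determine the complexity of self-consistent RRBNE in teams that are not separable.
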